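\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\con}{\widehat\theta^{\mathrm{con}}}
\newcommand{\pp}{\widehat\theta^{\mathrm{PP}}}

\title{Local Prediction-Powered Inference:\\ A Corrected Variance Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local prediction-powered inference estimates a regression function and its gradient at a point from labeled data, unlabeled data and a given predictor.
The main theorem of Gu and Xia (2024) states that this estimator is asymptotically normal, and that its covariance is below that of local linear regression by at least $c_0n^{-1}h^{-2p}I$.
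The theorem cannot be proved as stated, because the second assertion is false: for an affine predictor the two estimators coincide.
This paper proves a corrected theorem from one algebraic identity and one central limit lemma.
Asymptotic normality holds under the original hypotheses and for all the original bandwidths, after a correction to the centering.
The two estimators have the same limiting covariance.
Their covariances differ at relative order $h^4$, and the leading term of the difference is computed.
It gives a strict reduction when the Hessian of the predictor is close, in relative terms, to that of the regression function.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many applications ask for the value and the slope of an unknown response surface at a single point $x\in\R^p$. The usual model is
\begin{equation}\label{equ:model}
Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,
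\end{equation}
with i.i.d.\ features of density $f$ and independent $N(0,\sigma^2)$ noise, $\sigma>0$.
Local linear regression with bandwidth $h$ gives the conventional estimator $\con$ of $\theta^*=(m(x),\nabla m(x)^T)^T$.

When labels are expensive, one may still have $N\gg n$ unlabeled features and a pretrained predictor $F$.
Gu and Xia \cite{gu} fit a local linear model to the predictions on the unlabeled sample, and subtract the same fit to the prediction errors on the labeled sample.
Their main result about this estimator $\pp$ is \cite[Theorem 3]{gu}. For $h=n^{-\beta}$ with $0<\beta<1/p$, it asserts that
\begin{gather}
\pp-\theta^*\to_d N\big(B(x,h)+O(h^4)+O(n^{-1/2}h^{2-p/2}),\ \Cov(\pp)\big),\tag{C1}\label{C1}\\
\Cov(\con)-\Cov(\pp)\succ c_0\,n^{-1}h^{-2p}I,\tag{C2}\label{C2}
\end{gather}
where $B(x,h)$ is an explicit vector of order $h^2$ and $c_0>0$ is a constant.

This statement has to be repaired in two places.
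First, \eqref{C2} is false.
Take $m=F\equiv1$, so that the predictor is perfect.
Least squares reproduces constants, hence $\pp=\con$ and the difference of covariances is zero.
Second, the centering in \eqref{C1} is inaccurate.
The first coordinate of $B(x,h)$ has a spurious factor $f(x)$, and the remainder $O(h^4)$ needs more smoothness than is assumed.

We therefore do not prove the printed statement. We prove the normality assertion with the correct centering, and we replace \eqref{C2} by an asymptotic equality.
The proof rests on one observation: both estimators contain the same noise term, and they differ only through least squares fits to noiseless functions.
Once such a fit is centered at its population value, only a residual of size $h^2$ is left, and a single lemma treats both the noise and this residual.
No stochastic expansion of an inverse matrix is needed, and no result of \cite{gu} is used.

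Section \ref{sec:pre} reviews earlier work and lists the assumptions.
Section \ref{sec:theo} states the results, of which Theorem \ref{thm:main} is the main one.
Section \ref{sec:exa} shows by examples that the corrections are necessary, and Section \ref{sec:con} concludes.
The proofs are in Appendix \ref{app}.

\section{Related Works}\label{sec:pre}

\subsection{Multivariable Local Linear Regression}

The conditional bias and variance of local linear regression were obtained by Ruppert and Wand \cite{rw} for the function value, and by Lu \cite{lu} for the gradient.
The leading terms in Theorem \ref{thm:fit}(i) and Theorem \ref{thm:bias} are these classical ones, and we reprove them for completeness.
Throughout, $U$ is an open neighborhood of $x$ and $|\cdot|$ is the Euclidean norm.

\begin{assumption}\label{as:m}
The function $m$ has a bounded Hessian on $\R^p$, and $m\in C^3(U)$. The density $f$ is bounded, $f\in C^1(U)$ and $f(x)>0$.
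\end{assumption}

\begin{assumption}\label{as:K}
The kernel $K(u)=k(|u|)$ is a bounded probability density, $k$ is nonincreasing, and $\int|u|^8K(u)\,du<\infty$.
\end{assumption}

Both follow from the conditions in \cite[Section 2.1]{gu}.
There the kernel is continuous and radially decreasing, and the density is globally H\"older, which forces it to be bounded.

Seifert and Gasser \cite{sg} showed that the unconditional variance of a local polynomial fit can be infinite for compactly supported kernels.
A comparison of covariances at this level of generality must therefore exclude nearly singular designs, as we do in Section \ref{sub:prelim}.

\subsection{Prediction-Powered Inference}

Prediction-powered inference is due to Angelopoulos et al.\ \cite{ppi}.
The estimator $\pp$ is the kernel-weighted form of their linear regression estimator, whose variance they express through residuals.

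Our main device is also borrowed from linear regression.
Centering least squares at the best population approximation goes back at least to White \cite{white}.
The resulting split of the variance, into a noise part and a part caused by nonlinearity with random regressors, is developed by Buja et al.\ \cite{buja}.
We apply this split to a shrinking window.

The closest result to ours is by Xu, Witten and Shojaie \cite{xws}.
They show that unlabeled data and predictions based on the features cannot improve the efficiency bound for a well-specified parameter.
Their theory concerns $\sqrt n$-estimable parameters, so it does not cover $\theta^*$, but Theorem \ref{thm:main}(i) is a local analogue.
Sui et al.\ \cite{sui} study pointwise prediction-powered inference with a different estimator, based on reproducing kernel weights.
The curvature of $m-F$, which governs our variance comparison, is familiar from the bias of guided smoothers \cite{fwf}.
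We know of no other proof, or earlier correction, of \cite[Theorem 3]{gu}.

\section{Theory}\label{sec:theo}

\subsection{Preliminaries}\label{sub:prelim}

The unlabeled features $\widetilde X_1,\dots,\widetilde X_N$ are i.i.d.\ with density $f$ and independent of the labeled sample.

\begin{assumption}\label{as:F}
The predictor $F$ is a fixed function, $F\in C^2(U)$ and $\E[F(X_1)-m(X_1)]^2<\infty$.
\end{assumption}

Gu and Xia ask that this expectation be much smaller than $\E[m(X_1)^2]$, but finiteness is enough here.
All theorems below are under Assumptions \ref{as:m}--\ref{as:F}, with
\[
h\to0,\qquad nh^p\to\infty,\qquad N\ge n .
\]
This includes $h=n^{-\beta}$ for every $0<\beta<1/p$.

Put $u_i=(X_i-x)/h$, $z(u)=(1,u^T)^T$, $f_h(u)=f(x+hu)$, $H=\diag(1,hI_p)$ and $\mu_2=\int u_1^2K$.
Integrals are over $u\in\R^p$, and inside an integral $u_1$ is the first coordinate. Define
\[
S_n=\frac1{nh^p}\sum_{i=1}^nK(u_i)z(u_i)z(u_i)^T,\qquad A_h=\int Kzz^Tf_h,\qquad M=\int Kzz^T=\diag(1,\mu_2I_p).
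\]
The weighted least squares fit to responses $v=(v_1,\dots,v_n)$ is
\begin{equation}\label{equ:L}
L_nv=H^{-1}S_n^{-1}\frac1{nh^p}\sum_{i=1}^nK(u_i)z(u_i)v_i ,
\end{equation}
which is $(\mathbf{XWX}^T)^{-1}\mathbf{XW}v$ in the notation of \cite{gu}. We set $L_nv=0$ if $S_n$ is singular.
For a function $g$, $L_ng$ is the fit to $v_i=g(X_i)$.
A tilde marks the same objects for the unlabeled sample. The two estimators are
\begin{equation}\label{equ:est}
\con=L_nY,\qquad \pp=\widetilde L_NF-L_n(F-Y).
\end{equation}

To exclude nearly singular designs, let
\[
G_n=\{S_n\succeq\tfrac12f(x)M\},\qquad G=G_n\cap\widetilde G_N,\qquad \Cov_G(\cdot)=\Cov(\cdot\mid G).
\]
We shall see that $\Pp(G)\to1$. The covariance $\Cov_G$ averages over both the noise and the features, as \eqref{C2} intends.
Section \ref{sub:uncond} gives conditions under which the conditioning can be dropped.
We write $Z_n\rightsquigarrow V$ when both $Z_n\to_dN(0,V)$ and $\Cov(Z_n\mid G_n)\to V$.

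All limiting covariances have the form
\[
\mathcal V[\rho]=\frac1{f(x)}M^{-1}\Big(\int K^2\rho^2zz^T\Big)M^{-1}.
\]
Two cases occur. With $J_l=\int u_1^lK^2$, and for a symmetric $p\times p$ matrix $Q$, they are
\[
\Sigma=\mathcal V[1]=\frac1{f(x)}\diag\Big(J_0,\frac{J_2}{\mu_2^2}I_p\Big),\qquad
V(Q)=\mathcal V[\rho_Q],\quad \rho_Q(u)=\tfrac12\big(u^TQu-\mu_2\Tr Q\big).
\]

\subsection{Conventional Estimation}

For $g\in\{m,F,m-F\}$ and small $h$, define
\begin{equation}\label{equ:pop}
\begin{gathered}
r_h(u)=\frac{g(x+hu)-g(x)-h\nabla g(x)^Tu}{h^2},\qquad \gamma_h=A_h^{-1}\int Kzr_hf_h,\\
\theta_h(g)=\begin{pmatrix}g(x)\\ \nabla g(x)\end{pmatrix}+h^2H^{-1}\gamma_h .
\end{gathered}
\end{equation}
The vector $\theta_h(g)$ is the population version of $L_ng$. It is deterministic and linear in $g$.

\begin{theorem}\label{thm:fit}
We have $\Pp(G_n)\to1$, and
\begin{enumerate}
\item[(i)] $W_n:=\sqrt{nh^p}\,HL_n\varepsilon\rightsquigarrow\sigma^2\Sigma$;
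\item[(ii)] $Z_n(g):=h^{-2}\sqrt{nh^p}\,H\big(L_ng-\theta_h(g)\big)\rightsquigarrow V(\nabla^2g(x))$ for $g\in\{m,F,m-F\}$.
\end{enumerate}
\end{theorem}

Thus a noiseless fit fluctuates less than the noise does, by a factor $h^2$.
The next result is deterministic, and locates the center $\theta_h:=\theta_h(m)$.
Let $D_m^3(x,u)=\frac{d^3}{dt^3}m(x+tu)\big|_{t=0}$, and put
\[
B_{\rm val}=\frac{\mu_2}2\Tr\nabla^2m(x),\qquad
B_{\rm grad}=\frac1{\mu_2}\int uK(u)\Big\{\rho_{\nabla^2m(x)}(u)\frac{\nabla f(x)^Tu}{f(x)}+\frac16D_m^3(x,u)\Big\}du .
\]

\begin{theorem}\label{thm:bias}
The center satisfies
\[
\theta_h-\theta^*=h^2\begin{pmatrix}B_{\rm val}\\B_{\rm grad}\end{pmatrix}+\begin{pmatrix}o(h^3)\\o(h^2)\end{pmatrix}.
\]
If moreover $m\in C^5(U)$ and $f\in C^3(U)$, the remainder is $O(h^4)$.
\end{theorem}

In this notation, the vector $B(x,h)$ of \eqref{C1} has the blocks $h^2f(x)B_{\rm val}$ and $h^2B_{\rm grad}$.

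\subsection{Local Prediction-Powered Inference Estimator}

By \eqref{equ:model}, \eqref{equ:est} and linearity,
\begin{equation}\label{equ:key}
\con=L_n\varepsilon+L_nm,\qquad \pp=L_n\varepsilon+L_n(m-F)+\widetilde L_NF .
\end{equation}
Theorem \ref{thm:fit} applies to every term, and the main theorem follows.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] For both $\widehat\theta=\pp$ and $\widehat\theta=\con$,
\[
\sqrt{nh^p}\,H(\widehat\theta-\theta_h)\to_dN(0,\sigma^2\Sigma),\qquad nh^pH\Cov_G(\widehat\theta)H\to\sigma^2\Sigma ,
\]
and $\Cov_G(\widehat\theta)^{-1/2}(\widehat\theta-\theta_h)\to_dN(0,I)$.
\item[(ii)] With all Hessians evaluated at $x$,
\begin{equation}\label{equ:gap}
\begin{split}
&\Cov_G(\con)-\Cov_G(\pp)\\
&\qquad=\frac{h^4}{nh^p}\,H^{-1}\Big\{V(\nabla^2m)-V(\nabla^2m-\nabla^2F)-\frac nNV(\nabla^2F)+o(1)\Big\}H^{-1}.
\end{split}
\end{equation}
\end{enumerate}
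\end{theorem}

Part (i) and Theorem \ref{thm:bias} form the corrected version of \eqref{C1}. The term $O(n^{-1/2}h^{2-p/2})$ is not needed.

Part (ii) replaces \eqref{C2}. The $(1,1)$ entry of \eqref{equ:gap} is $O(n^{-1}h^{4-p})$.
Hence, for $\Cov_G$, the bound \eqref{C2} fails for large $n$ in \emph{every} model satisfying the assumptions, and it would still fail with $h^{-p}$ in place of $h^{-2p}$.
Conditioning on all the features does not rescue it, since by \eqref{equ:key} the two covariances are then equal.

The discrepancy comes from the first display of \cite[Appendix A.3]{gu}, where $S_n^{-1}$ is treated as deterministic inside a covariance.
Its fluctuation has order $(nh^p)^{-1/2}$, the same as that of the uncentered average which it multiplies.
For constant $m$ the two fluctuations cancel exactly.
The exponent $-2p$ is due, in addition, to an omitted Jacobian $h^p$.

\subsection{Variance Reduction and Confidence Sets}

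A strict reduction does hold at the smaller rate, under a condition on curvature.
As in \cite{gu}, consider the normal interval for $m(x)$ and the $\chi^2$ ellipsoid for $\nabla m(x)$ at a fixed nominal level, here built from $\Cov_G$.
Let $\|Q\|$ denote the Frobenius norm.

\begin{theorem}\label{thm:sign}
Suppose $n/N\to0$, and let $D=V(\nabla^2m(x))-V(\nabla^2m(x)-\nabla^2F(x))$.
\begin{enumerate}
\item[(i)] We have $D\succ0$ if and only if there is $c_0>0$ such that, for all large $n$,
\[
\Cov_G(\con)-\Cov_G(\pp)\succ c_0\,n^{-1}h^{4-p}H^{-2}.
\]
\item[(ii)] There is $\kappa>0$, depending only on $K$, such that $D\succ0$ whenever
\[
\|\nabla^2F(x)-\nabla^2m(x)\|<\kappa\|\nabla^2m(x)\| .
\]
For $p=1$, $D\succ0$ if and only if $|F''(x)-m''(x)|<|m''(x)|$.
\item[(iii)] If $D\succ0$, then for large $n$ the interval and the ellipsoid for $\pp$ have smaller length and volume than those for $\con$. Whatever $D$ is, the ratios of the lengths and of the volumes tend to $1$.
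\end{enumerate}
\end{theorem}

\subsection{Unconditional Covariance}\label{sub:uncond}

The last result is not used in the proofs of the previous ones. It shows that their conclusions are not an effect of conditioning on $G$.

\begin{theorem}\label{thm:uncond}
Let $K$ be the Gaussian kernel, let $f$ have bounded support, and let $F$ be bounded on that support. Let $h=n^{-\beta}$ with $0<\beta<1/(p+2)$.
Then $\Cov(\con)$ and $\Cov(\pp)$ are finite for large $n$, and Theorems \ref{thm:main} and \ref{thm:sign} hold with $\Cov$ in place of $\Cov_G$.
\end{theorem}

These are exactly the values of $\beta>0$ for which the variance scale $(nh^{p+2})^{-1}$ of the gradient tends to zero.

\section{Examples}\label{sec:exa}

\subsection{Counterexamples}

All three examples satisfy the hypotheses of \cite[Theorem 3]{gu}.
In the first two, take $K$ and $h$ as in Theorem \ref{thm:uncond}, a smooth compactly supported $f$ with $f(x)>0$, and $n/N\to0$. Ordinary covariances then exist for large $n$.

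\paragraph{No reduction.}
If $F$ is affine, then almost surely $L_nF=\widetilde L_NF=(F(x),\nabla F(x)^T)^T$ for $n>p$. Hence $\pp=\con$ by \eqref{equ:est}.
The choice $m=F\equiv1$ has $\E(F-m)^2=0$ and $\E m^2=1$, and it contradicts \eqref{C2}.

\paragraph{A strict increase.}
Let $m\equiv1$ and $F(y)=1+\tau\cos(y_1-x_1)$, with $\tau>0$ as small as desired.
Then $\E(F-m)^2\le\tau^2\,\E m^2$, but $D=-V(\tau e_1e_1^T)$, which is negative definite by \eqref{equ:ab} below.
By \eqref{equ:gap}, $\Cov(\pp)\succ\Cov(\con)$ for large $n$.
So a small mean squared prediction error does not even give the sign in \eqref{C2}.

\paragraph{The centering.}
Let $p=1$, $x=0$, $F=m$ and $0<\beta<1/8$.
Take $K$ compactly supported, $f$ constant near $0$ with $f(0)\ne1$, and $m(y)=1+|y|^s$ near $0$, where $s\in\{2,7/2\}$.
For small $h$ we have $A_h=f(0)M$, so the first coordinate of $\theta_h-\theta^*$ equals $h^s\int|u|^sK$.
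Since $(nh)^{-1/2}=o(h^{7/2})$, Theorem \ref{thm:main}(i) gives
\[
h^{-s}\big(\pp_1-m(0)\big)\to_p\int|u|^sK>0 .
\]
For $s=2$ the limit is $\mu_2$, whereas the centering in \eqref{C1} gives $f(0)\mu_2$.
For $s=7/2$ we have $m\in C^3(U)$ and $B(0,h)=0$, but the error has order $h^{7/2}$, which exceeds both remainders in \eqref{C1}.

\subsection{Size of the Reduction}

Let $p=1$, let $K$ be the standard Gaussian kernel, and let $n/N\to0$.
Then $\mu_2=1$ and $K^2/J_0$ is the $N(0,\frac12)$ density, so $\frac14\int K^2(u^2-1)^2=\frac3{16}J_0$. Theorem \ref{thm:main} gives
\[
1-\frac{\Cov_G(\pp)_{11}}{\Cov_G(\con)_{11}}=\frac{3h^4}{16\sigma^2}\Big\{m''(x)^2-\big(m''(x)-F''(x)\big)^2\Big\}+o(h^4).
\]
Our asymptotic results do not contradict the numerical gains reported in \cite{gu}.
At a fixed sample size, \eqref{equ:key} allows a large gain when $L_nm$ varies as much as $L_n\varepsilon$.

\section{Conclusions}\label{sec:con}

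The variance bound in \cite[Theorem 3]{gu} is false, and the theorem has to be weakened. What holds is the following:
\begin{itemize}
\item The local prediction-powered estimator is asymptotically normal, with the same center and the same limiting covariance as local linear regression.
\item A predictor acts only on the variance caused by the random features. That part has relative order at most $h^4$, and the change in it is given by \eqref{equ:gap}.
\end{itemize}
Two questions are not treated here:
\begin{itemize}
\item The comparison for predictors that are not smooth at $x$, or that change with $n$.
\item The comparison for designs so sparse that $nh^p$ stays bounded.
\end{itemize}

\appendix
\section{Proof of Theorems}\label{app}

The positive constants $c$ and $C$ do not depend on $n$, $N$ or $h$. We use two textbook facts.
\begin{itemize}
\item \emph{Lindeberg's theorem} \cite[Proposition 2.27]{vdv}. For each $n$, let $\xi_{n,i}$ be independent centered random vectors. If $\sum_i\E\xi_{n,i}\xi_{n,i}^T\to\Omega$ and $\sum_i\E[|\xi_{n,i}|^2;|\xi_{n,i}|>t]\to0$ for every $t>0$, then $\sum_i\xi_{n,i}\to_dN(0,\Omega)$.
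\item \emph{Convergence of moments} \cite[Theorems 3.5 and 3.6]{bill}. Let $R_n\to_dR$. If $(R_n)$ is uniformly integrable, then $\E R_n\to\E R$. The converse holds when $R_n$ and $R$ are nonnegative and integrable.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:fit}}

The vector $u_i$ has density $h^pf_h$. Thus $\E S_n=A_h$, which tends to $f(x)M$ by dominated convergence.
Each entry of $S_n$ has variance at most $(nh^p)^{-1}\|f\|_\infty\int K^2|z|^4\to0$. Hence
\begin{equation}\label{equ:S}
S_n\to_pf(x)M,\qquad \Pp(G_n)\to1 .
\end{equation}

\begin{lemma}\label{lem}
Let $v_i=\rho_h(u_i)\eta_i$, where the $\eta_i$ are i.i.d.\ with a fixed law, independent of the features, and $\E\eta_1^2=1$.
Suppose that $\E[K(u_i)z(u_i)v_i]=0$, that $\rho_h\to\rho$ pointwise, and that
\[
\psi_h:=Kz\rho_h\sqrt{f_h}\ \longrightarrow\ \psi:=Kz\rho\sqrt{f(x)}\qquad\text{in }L^2(\R^p).
\]
Then $\sqrt{nh^p}\,HL_nv\rightsquigarrow\mathcal V[\rho]$.
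\end{lemma}

\begin{proof}
When $S_n$ is invertible, \eqref{equ:L} gives
\[
Z_n:=\sqrt{nh^p}\,HL_nv=S_n^{-1}T_n,\qquad T_n=(nh^p)^{-1/2}\sum_{i=1}^nK(u_i)z(u_i)v_i .
\]
The summands are centered, so $\E T_nT_n^T=\int\psi_h\psi_h^T\to\Omega:=\int\psi\psi^T$. The Lindeberg sum is
\[
\E\int|\psi_h|^2\eta_1^2\,\mathbf 1\big\{|Kz\rho_h\eta_1|>t\sqrt{nh^p}\big\}\,du .
\]
Replacing $|\psi_h|^2$ by $|\psi|^2$ changes it by $o(1)$. It then tends to $0$ by dominated convergence, because the indicator tends to $0$ pointwise.
So $T_n\to_dN(0,\Omega)$, and \eqref{equ:S} gives $Z_n\to_dN(0,\mathcal V[\rho])$.

Since $\E|T_n|^2\to\Tr\Omega$, the variables $|T_n|^2$, for large $n$, are uniformly integrable.
So are the variables $|Z_n|^2\mathbf 1_{G_n}\le C|T_n|^2$.
As $Z_n\mathbf 1_{G_n}\to_dN(0,\mathcal V[\rho])$, its first two moments converge to those of the limit. Dividing them by $\Pp(G_n)\to1$ completes the proof.
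\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fit}]
For (i), use Lemma \ref{lem} with $\rho_h\equiv1$ and $\eta_i=\varepsilon_i/\sigma$. The $L^2$ condition holds by dominated convergence.

For (ii), take $\eta_i\equiv1$ and $\rho_h=r_h-z^T\gamma_h$. By \eqref{equ:pop},
\[
g(X_i)=z(u_i)^TH\theta_h(g)+h^2\rho_h(u_i),\qquad \int Kz\rho_hf_h=0 .
\]
The first identity gives $L_ng-\theta_h(g)=h^2L_nv$ when $S_n$ is invertible. The second is the centering condition of the lemma.
It remains to check the two convergence conditions.

Let $Q=\nabla^2g(x)$. By Taylor's theorem, $r_h\to r_0:=\frac12u^TQu$ pointwise. Also $r_h(u)=|u|^2q(x+hu)$, where
\[
q(y)=\frac{g(y)-g(x)-\nabla g(x)^T(y-x)}{|y-x|^2},\qquad q(x)=0,
\]
and $q$ is bounded on some ball $|y-x|\le\delta$.
Because $m$ has a bounded Hessian, $|q|\le C(1+|F-m|)$ everywhere for each of the three choices of $g$. Hence $\E q(X_1)^2<\infty$.

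Monotonicity gives $k(t)\int_{|u|\le t}|u|^8du\le\int|u|^8K$, that is, $K(u)\le C|u|^{-p-8}$. Therefore, for $j=1,2$,
\[
\int_{|u|>\delta/h}|Kzr_h|^jf_h\le Ch^{j(p+5)-p}\,\E|q(X_1)|^j\to0 .
\]
On $|u|\le\delta/h$ we have $|Kzr_h|\le CK|z|^3$, and this bound lies in $L^1\cap L^2$. Dominated convergence now gives
\[
Kzr_hf_h^{1/j}\to Kzr_0f(x)^{1/j}\quad\text{in }L^j,\qquad j=1,2 .
\]
The case $j=1$ and the symmetry of $K$ yield
\begin{equation}\label{equ:gamma}
\gamma_h\to\gamma_0:=M^{-1}\int Kzr_0=\big(\tfrac12\mu_2\Tr Q,0,\dots,0\big)^T .
\end{equation}
So $\rho_h\to r_0-z^T\gamma_0=\rho_Q$ pointwise.
The $L^2$ condition follows from the case $j=2$, together with dominated convergence for $Kzz^T\gamma_h\sqrt{f_h}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bias}}

\begin{proof}
Take $g=m$ above. Since $\int Kz\rho_Q=0$,
\[
A_h\frac{\gamma_h-\gamma_0}h=\int Kz\Big\{\rho_Q\frac{f_h-f(x)}h+\frac{r_h-r_0}hf_h\Big\}.
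\]
For all $u$ we have $|f_h-f(x)|\le Ch|u|$ and $|r_h-r_0|\le Ch|u|^3$.
These follow from Taylor's theorem when $h|u|$ is small, and from the boundedness of $f$ and $\nabla^2m$ otherwise.
So the integrand is dominated by $CK|z|^4$, and the integral tends to
\[
\int Kz\Big\{\rho_Q\nabla f(x)^Tu+\tfrac16f(x)D_m^3(x,u)\Big\}.
\]
The expression in braces is odd in $u$, so the first coordinate vanishes. Since $A_h\to f(x)M$, we obtain
\[
\gamma_h=\begin{pmatrix}B_{\rm val}\\hB_{\rm grad}\end{pmatrix}+o(h).
\]
Multiplying by $h^2H^{-1}$ proves the first claim.

Now let $m\in C^5(U)$ and $f\in C^3(U)$, and allow $h$ of either sign in $A_h$, $r_h$ and $\gamma_h$.
By the same Taylor and boundedness argument, $f_h$ and $r_hf_h$ are quadratic polynomials in $h$, with coefficients of degree at most $4$ in $u$, up to errors at most $C|h|^3|u|^3$ and $C|h|^3|u|^5$ respectively.
Hence $A_h$, $\int Kzr_hf_h$ and $\gamma_h$ are quadratic polynomials in $h$ up to $O(|h|^3)$.
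The substitution $u\mapsto-u$ gives $\gamma_{-h}=\diag(1,-I_p)\gamma_h$.
So the first coordinate of $\gamma_h$ is even in $h$ and equals $B_{\rm val}+O(h^2)$. The remaining block is odd in $h$ and equals $hB_{\rm grad}+O(|h|^3)$.
Multiplying by $h^2H^{-1}$ proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Theorem \ref{thm:fit} also applies to the unlabeled sample, because $Nh^p\to\infty$. In particular $\Pp(G)\to1$.
By \eqref{equ:key} and $\theta_h=\theta_h(m-F)+\theta_h(F)$,
\begin{align*}
\sqrt{nh^p}\,H(\con-\theta_h)&=W_n+h^2Z_n(m),\\
\sqrt{nh^p}\,H(\pp-\theta_h)&=W_n+h^2Z_n(m-F)+h^2\sqrt{n/N}\,\widetilde Z_N(F).
\end{align*}
Both right sides equal $W_n+O_p(h^2)$, which gives the normal limit.

The event $G$ depends only on the features, and $W_n$ has mean zero given the features.
Also, the two samples remain independent given $G=G_n\cap\widetilde G_N$.
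So the terms on each right side are uncorrelated given $G$, and
\begin{align*}
nh^pH\Cov_G(\con)H&=\Cov(W_n\mid G_n)+h^4\Cov(Z_n(m)\mid G_n),\\
nh^pH\Cov_G(\pp)H&=\Cov(W_n\mid G_n)+h^4\Cov(Z_n(m-F)\mid G_n)+h^4\frac nN\Cov(\widetilde Z_N(F)\mid\widetilde G_N).
\end{align*}
By Theorem \ref{thm:fit}, both lines tend to $\sigma^2\Sigma$. On subtracting, the noise terms cancel exactly, and Theorem \ref{thm:fit}(ii) gives \eqref{equ:gap}.

Finally, put $\Sigma_n=nh^pH\Cov_G(\widehat\theta)H$. Then $\Sigma_n^{-1/2}\sqrt{nh^p}\,H(\widehat\theta-\theta_h)\to_dN(0,I)$.
The vector $\Cov_G(\widehat\theta)^{-1/2}(\widehat\theta-\theta_h)$ is the image of this one under a deterministic orthogonal matrix.
Passing to subsequences along which these matrices converge shows that it has the same limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sign}}

\begin{proof}
The matrix in braces in \eqref{equ:gap} tends to $D$, which proves (i).

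For $Q\ne0$ and $w\ne0$, the polynomial $\rho_Q\,z^TM^{-1}w$ is nonzero almost everywhere. Hence
\[
f(x)\,w^TV(Q)w=\int K^2\rho_Q^2\,(z^TM^{-1}w)^2>0 .
\]
This integral is continuous in $(Q,w)$, and quadratic in each of $Q$ and $w$. By compactness there are $0<a\le b$, depending only on $K$, with
\begin{equation}\label{equ:ab}
a\|Q\|^2I\preceq f(x)V(Q)\preceq b\|Q\|^2I .
\end{equation}
So (ii) holds with $\kappa=\sqrt{a/b}$. For $p=1$, use $V(Q)=Q^2V(1)$.

The length of the interval and the volume of the ellipsoid are fixed multiples of the square roots of the determinants of the two diagonal blocks of $\Cov_G$.
The determinant is strictly increasing on positive definite matrices, so (i) gives the first part of (iii).
Theorem \ref{thm:main}(i) gives the second part.
\end{proof}

\subsection{Proof of Theorem \ref{thm:uncond}}

\begin{proof}
Consider either sample, of size $s\in\{n,N\}$, and drop the tildes.
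Let $Z_s=S_s^{-1}T_s$ be any of the vectors in Theorem \ref{thm:fit}, with $T_s$ as in Lemma \ref{lem}.
It suffices to show that $\E[|Z_s|^2;G_s^c]\to0$.
Indeed, Theorem \ref{thm:fit} then holds with unconditional covariances, and the last two proofs apply without conditioning.

Let $\Gamma_l=\sum_{i\le l}z(X_i-x)z(X_i-x)^T$. We have $\det\Gamma_{p+1}=\prod_{j=1}^pd_j^2$, where $d_j$ is the distance from $X_{j+1}$ to the affine hull of $X_1,\dots,X_j$.
This hull lies in a hyperplane, and $f$ is bounded with bounded support, so $\Pp(d_j\le t)\le Ct$.
The eigenvalues of $\Gamma_{p+1}$ are bounded above, so
\[
\Pp(\lambda_{\min}(\Gamma_{p+1})\le t)\le Ct^{1/(2p)} .
\]
For $l=14p(p+1)$, the matrix $\Gamma_l$ is a sum of $14p$ independent copies of $\Gamma_{p+1}$.
Hence $\Pp(\lambda_{\min}(\Gamma_l)\le t)\le Ct^7$, and $\E\lambda_{\min}(\Gamma_l)^{-6}<\infty$.

For large $n$, all the Gaussian weights are at least $e^{-C/h^2}$. So $S_s$ is almost surely invertible, with
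\[
\lambda_{\min}(S_s)\ge s^{-1}e^{-C/h^2}\lambda_{\min}(\Gamma_l).
\]
Next, $\E|T_s|^6\le s^C$, because the features, $m(X_i)$ and $F(X_i)$ are bounded, the noise is Gaussian, and $h^{-1}\le s$.
Finally, the entries of $K(u_i)z(u_i)z(u_i)^T$ are bounded and have variance at most $Ch^p$.
Bernstein's inequality, applied to each entry of $S_s-A_h$, gives $\Pp(G_s^c)\le Ce^{-csh^p}$.
By H\"older's inequality,
\[
\E[|Z_s|^2;G_s^c]\le\big(\E\lambda_{\min}(S_s)^{-6}\big)^{1/3}\big(\E|T_s|^6\big)^{1/3}\Pp(G_s^c)^{1/3}\le s^C\exp\big(Ch^{-2}-csh^p\big).
\]
This tends to $0$, because $sh^{p+2}\to\infty$ and $sh^p\ge s^{1-p\beta}$.
\end{proof}

\end{document}
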